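\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Park or Walk? A Short Proof of the Parking Threshold\\ for Last-Mile Delivery on a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delivery person who can park quickly should drive to every door, while one who cannot should reach some customers on foot. For the Capacitated Delivery Problem with Parking (CDPP) on a square grid of even side, Reed, Campbell, and Thomas find the search time for parking at which this change occurs when at most three packages can be carried. We give a short, self-contained proof of their result. It consists of one lower bound, affine in the number of stops, and one route that attains the bound in two ways. The same argument gives the threshold for every carrying capacity $q$ on even grids of side at least $\lceil q/2\rceil+2$. We also show that the original statement needs a correction on the $2\times2$ grid, and we find the exact thresholds there.
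\end{abstract}

\section{Introduction}

Each stop on a delivery tour costs the driver a search for parking, and each stop avoided costs a walk. The Capacitated Delivery Problem with Parking (CDPP) asks for the fastest combination of driving, parking, and walking. One candidate is the \emph{TSP solution}, which follows an optimal Traveling Salesman Problem (TSP) tour and parks at every customer.

The main theoretical result of \citet[Claims 1 and 2]{Parking} decides when this candidate is optimal on a square grid of even side. Suppose that a block takes $d$ minutes to drive and $w\ge d$ minutes to walk, that parking takes $p$ minutes, and that $q$ packages can be carried at once. The result states that the TSP solution is optimal exactly when
\begin{equation}\label{Original}
p\le 2w-d\quad\text{for } q\le2,
\qquad\qquad
p\le \tfrac43w-d\quad\text{for } q=3.
\end{equation}

In this paper, we obtain both thresholds from a single comparison of prices. A customer at a stop costs at least $p+d$. Any other customer costs at least $cw$, where $c$ is the fewest blocks per customer that a walk can achieve. The best walks go around strips two customers wide, and these same strips can be spliced into a driving route. One route therefore produces both the TSP solution and the solution that overtakes it. Our contributions are the following:
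\begin{itemize}
\item We prove \eqref{Original} on every even grid of side at least four, using one bound and one construction for all capacities. No outside result is needed.
\item With no further work, the proof gives the threshold for each capacity $q\ge4$ on even grids of side at least $\lceil q/2\rceil+2$.
\item We settle the remaining grid in the original statement, which has side two. There, \eqref{Original} is correct for $q=1$, but its thresholds are too large by $d/3$ for $q=2$ and $q=3$.
\end{itemize}

Section \ref{Lit} compares our argument with earlier work, and Section \ref{Model} fixes the model. Section \ref{Results} states the results, and Section \ref{Conclusions} concludes. Appendix \ref{Proofs} contains the proofs.

\section{Literature Review}\label{Lit}

\citet{Autonomous} introduce the CDPP as a point of comparison for delivery assisted by an autonomous vehicle. Related park-and-loop models add the selection of parking areas \citep{PLRP} and flexible parking and delivery options \citep{Flexible}. These two studies concentrate on modeling and solution methods.

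The closest work is \citet{Parking}, which contains the only earlier proof of \eqref{Original} that we know. Our comparisons and our correction refer to that preprint, as we have not examined the proofs in the journal version \citep{Journal}. The preprint takes the cost of the TSP solution from \citet{Autonomous} and then treats $q\le2$ and $q=3$ separately. Each case has its own lower bound, its own check of solutions that park once, and its own construction. For $q\le2$, the construction invokes a Hamiltonian path result of \citet{Autonomous}. For $q=3$, the bound tracks a remainder modulo three, and the construction is an algorithm that joins a horizontal sweep to a vertical one.

We keep their plan of bounding the cost by the number of stops and then exhibiting a competing solution. Three further ideas are theirs: the bound on driving distance, the use of a long walk when the vehicle parks only once, and the pair of adjacent stops with one walk each, which appears for $q=3$ in their Algorithm 1. What we add is a single walking rate for each capacity and a decomposition into strips that attains it. These replace the two bounds by one, and they replace the two constructions and the imported results by one route. Because the route meets the bound exactly, the four cost comparisons in the earlier proof also become one identity.

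Our remaining tools are standard. Sharing the length of a trip among its customers is familiar from capacitated routing \citep{HRK}. Checkerboard parity and the splicing of strips into a path are used by \citet{IPS} for Hamiltonian paths in grids.

\section{CDPP on a Grid}\label{Model}

We use the setting of \citet[Section 4]{Parking}. Let $m$ be even. There are $n=m^2$ customers, one at each point of $\{1,\dots,m\}^2$, and each receives one package. The point $(x,y)$ lies in column $x$ and row $y$. The depot is at $(0,0)$. As in the original proofs, distances are rectilinear and are counted in blocks. Table \ref{Notation} lists the parameters. In the original notation, $d=\hat l\hat d$ and $w=\hat l\hat w$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$p$ & Search time for parking at each stop, $p\ge0$\\
$d,\ w$ & Times to drive and to walk one block, $0<d\le w$\\
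$q$ & Number of packages that can be carried at once, $q\ge1$\\
$h$ & $\lceil q/2\rceil$, so that $2h-1\le q\le 2h$\\
$c$ & $2h/(2h-1)$, so that $1<c\le2$\\
\bottomrule
\end{tabular}
\caption{Parameters of a grid instance.}\label{Notation}
\end{table}

A \emph{solution} has two parts. The first is a driving route that leaves the depot, parks at $k\ge1$ distinct customer locations, called \emph{stops}, and returns. (By the triangle inequality, parking twice at one location never helps.) The second is a partition of the customers into sets of size at most $q$, each served by a closed walk from a stop. Several walks may use the same stop. A customer at a stop can be served alone by a walk of length zero. We call the other $n-k$ customers \emph{remote}.

If the solution drives $L$ blocks and walks $W$ blocks, its \emph{cost} is
\[
kp+dL+wW.
\]
We omit the total loading time, which is the same for all solutions. A TSP solution is a cheapest solution with $k=n$.

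\section{When does the TSP stop being optimal?}\label{Results}

In this section, we first treat grids with $m\ge h+2$. For $q\le4$, these are all even grids other than the $2\times2$ grid, which we treat last. Charging $p+d$ for each stop, $cw$ for each remote customer, and $4d$ for travel to and from the depot gives
\begin{equation}\label{B}
B(k)=4d+k(p+d)+(n-k)\,cw.
\end{equation}
Lemma \ref{Lower} shows that no solution costs less than its charge. Lemma \ref{Attained} shows that two solutions cost exactly their charge.

\begin{lemma}\label{Lower}
If $m\ge h+2$, every solution with $k$ stops costs at least $B(k)$.
\end{lemma}

\begin{lemma}\label{Attained}
If $m\ge h+2$, there is a solution with $n$ stops and cost $B(n)$, and there is a solution with some number $k<n$ of stops and cost $B(k)$.
\end{lemma}

Figure \ref{Routes} shows these solutions. Since $B$ is affine, the sign of its slope decides whether the TSP solution is optimal. Claim \ref{Main} records the outcome.

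\begin{claim}\label{Main}
Let $m\ge h+2$ be even.
\begin{enumerate}[(a)]
\item If $p\le cw-d$, the TSP solution is optimal for the CDPP.
\item If $p>cw-d$, the TSP solution is not optimal for the CDPP.
\end{enumerate}
\end{claim}

We have $c=2$ for $q\le2$ and $c=4/3$ for $q=3$, so Claim \ref{Main} gives \eqref{Original} for all even $m\ge4$. It also shows that capacities $2h-1$ and $2h$ share a threshold. For example, the threshold is $\frac43w-d$ for $q=4$, and it is $\frac65w-d$ for $q\in\{5,6\}$ when $m\ge6$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.58,
  drive/.style={blue,very thick},
  walk/.style={green!50!black,very thick,densely dashed}]
\begin{scope}
\foreach \x in {1,3,5} \fill[gray!20] (\x-0.3,4.7) rectangle (\x+1.3,6.3);
\draw[drive] (1,1)--(1,6)--(2,6)--(2,4)--(3,4)--(3,6)--(4,6)--(4,4)--(5,4)--(5,6)--(6,6)--(6,1)--(5,1)--(5,3)--(4,3)--(4,1)--(3,1)--(3,3)--(2,3)--(2,1);
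\foreach \x in {1,...,6} \foreach \y in {1,...,6} \fill (\x,\y) circle (0.1);
\node at (3.5,0) {\small (a) TSP solution, $h=2$};
\end{scope}
\begin{scope}[xshift=8.5cm]
\foreach \x in {1,3,5} \fill[gray!20] (\x-0.3,4.7) rectangle (\x+1.3,6.3);
\draw[drive] (1,1)--(1,4)--(2,4)--(2,5)--(3,5)--(3,4)--(5,4)--(5,6)--(6,6)--(6,1)--(5,1)--(5,3)--(4,3)--(4,1)--(3,1)--(3,3)--(2,3)--(2,1);
\draw[walk] (1,5) rectangle (2,6);
\draw[walk] (3,5) rectangle (4,6);
\foreach \x in {1,...,6} \foreach \y in {1,...,6} \fill (\x,\y) circle (0.1);
\node at (3.5,0) {\small (b) Fewer stops, $h=2$};
\end{scope}
\begin{scope}[xshift=17cm]
\foreach \x in {1,3,5} \fill[gray!20] (\x-0.3,5.7) rectangle (\x+1.3,6.3);
\draw[drive] (1,1)--(1,5)--(2,5)--(2,6)--(3,6)--(3,5)--(5,5)--(5,6)--(6,6)--(6,1)--(5,1)--(5,4)--(4,4)--(4,1)--(3,1)--(3,4)--(2,4)--(2,1);
\draw[walk] (2,6)--(1,6);
\draw[walk] (3,6)--(4,6);
\foreach \x in {1,...,6} \foreach \y in {1,...,6} \fill (\x,\y) circle (0.1);
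\node at (3.5,0) {\small (c) Fewer stops, $h=1$};
\end{scope}
\end{tikzpicture}
\caption{The solutions of Lemma \ref{Attained} for $m=6$. Driving is solid, walking is dashed, and strips are shaded. The legs to and from the depot are not drawn.}\label{Routes}
\end{figure}

The original statement also includes $m=2$. Its proof relies on some walk having length to spare when the vehicle parks only once, and this can fail on so small a grid. For example, let $d=3$ and $w=6$, and set $p$ to its threshold in \eqref{Original}. For $q=2$ and $p=9$, the TSP solution costs $60$, while parking only at $(1,1)$ costs $57$. For $q=3$ and $p=5$, the two costs are $44$ and $41$. Claim \ref{Small} gives the correct thresholds.

\begin{claim}\label{Small}
Let $m=2$. The TSP solution is optimal for the CDPP if and only if
\[
p\le
\begin{cases}
2w-d & \text{for } q=1,\\
2w-\frac43d & \text{for } q=2,\\
\frac43w-\frac43d & \text{for } q\ge3.
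\end{cases}
\]
\end{claim}

Together, Claims \ref{Main} and \ref{Small} prove every assertion in \eqref{Original} except the sufficiency of the condition when $m=2$ and $q\in\{2,3\}$, which is false.

\section{Conclusions and Future Work}\label{Conclusions}

On an even grid of side at least $h+2$, parking at every customer is optimal exactly when a stop, priced at $p+d$, is no more expensive than a customer's share of the best walk, priced at $cw$. The carrying capacity affects only the height of the strips, which is why one proof covers all capacities.

Our argument does not determine the threshold when $m\ge4$ and $q>2m-4$, since the strips then leave too little room for the base route. That range lies outside the original result and is a natural next case, as are grids of odd side.

\newpage
\begin{appendices}

\section{Proofs}\label{Proofs}

\subsection{Proof of Lemma \ref{Lower}}\label{ProofLower}

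\begin{proof}
A closed walk that serves $s\ge1$ remote customers also visits its stop, so it has at least $s+1$ blocks. If $s\le 2h-1$, this is at least $cs$. Otherwise $s=2h$, and since closed walks in the grid have even length, the walk has at least $2h+2\ge 2h+c=cs$ blocks. Summing over the walks gives $W\ge c(n-k)$.

The depot is two blocks from $(1,1)$ and at least three from every other customer. Unless $(1,1)$ is the only stop, we therefore have $L\ge 2+(k-1)+3=k+4$, and the cost is at least $B(k)$.

If $(1,1)$ is the only stop, then $L=4$ is one block short of $k+4$. But the walk serving $(m,m)$ has at least $4(m-1)\ge4h+4$ blocks, of which we counted at most $cq\le4h$. As $w\ge d$, one uncounted block of walking pays for the missing block of driving.
\end{proof}

\subsection{Proof of Lemma \ref{Attained}}

\begin{proof}
Every route below enters the grid at $(1,1)$, moves one block at a time without repeating a customer, stops at each customer it meets, and leaves from $(2,1)$. Hence $L=2+(k-1)+3=k+4$, and the cost equals $B(k)$ whenever $W=c(n-k)$. Customers at stops are served alone.

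Let $t=m-h\ge2$. The \emph{base route} covers the bottom $t$ rows. It goes up column $1$ to $(1,t)$ and along row $t$ to $(m,t)$. It then snakes through rows $1,\dots,t-1$, down column $m$, up column $m-1$, and so on. Since $m$ is even, it ends by going down column $2$ to $(2,1)$.

Divide the top $h$ rows into the \emph{strips} $\{x,x+1\}\times\{t+1,\dots,m\}$ with $x$ odd. There are at least two strips, as $m\ge4$. To \emph{splice} a strip into the route, replace the step $(x,t)\to(x+1,t)$ by a detour up column $x$ to row $m$ and back down column $x+1$. Splicing every strip gives $k=n$ and $W=0$, at cost $B(n)$.

For the second solution, splice every strip except the first two, and replace the step $(2,t)\to(3,t)$ by
\[
(2,t)\to(2,t+1)\to(3,t+1)\to(3,t).
\]
Each of the first two strips now contains exactly one stop. From that stop, serve the other $2h-1\le q$ customers of the strip by walking once around it (out and back if $h=1$). This takes $2h=c(2h-1)$ blocks. Thus $k<n$ and $W=c(n-k)$.
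\end{proof}

\subsection{Proof of Claim \ref{Main}}

\begin{proof}
By Lemmas \ref{Lower} and \ref{Attained}, the TSP solution costs $B(n)$. By \eqref{B},
\[
B(k)-B(n)=(n-k)(cw-d-p).
\]
If $p\le cw-d$, Lemma \ref{Lower} shows that every solution costs at least $B(n)$. If $p>cw-d$, the second solution of Lemma \ref{Attained} costs less than $B(n)$.
\end{proof}

\subsection{Proof of Claim \ref{Small}}

\begin{proof}
As in Appendix \ref{ProofLower}, $L\ge k+4$ whenever $k\ge2$. The route $(1,1),(1,2),(2,2),(2,1)$ attains this bound, so the TSP solution costs $T=4p+8d$.

A walk that serves one remote customer has at least two blocks, and a walk that serves two has at least four. A solution with $k\ge2$ has at most two remote customers, so it costs at least $T+(4-k)(2w-d-p)$. Equality holds for $k=2$ if we stop at $(1,1)$ and $(2,1)$ and walk from each stop to the customer above it.

For $k=1$, the four locations are equivalent for walking, so the best stop is $(1,1)$, with $L=4$. The least walking distance $W_q$ is $2+2+4=8$ for $q=1$, $2+4=6$ for $q=2$, and $4$ for $q\ge3$. The best such solution costs $T+W_qw-4d-3p$.

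The TSP solution is therefore optimal exactly when $p\le\min\{2w-d,\ (W_qw-4d)/3\}$. The first term is the smaller for $q=1$, and the second is the smaller for $q\ge2$.
\end{proof}

\end{appendices}

\end{document}
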